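# How Many Joint Score Averages Causal Ordering Requires: An Exponential Bound for Smooth Features of Bounded Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected joint score Jacobian determines a causal order in linear models with equal-variance Gaussian noise, but not in nonlinear ones. Could a richer list of joint averages, still of polynomial length, take its place? We prove that it cannot, when the averaged features are smooth, have polynomial growth, and use boundedly many derivatives. Fix any such features of an observation and of the first $r$ derivatives of the joint log-density. If their exact expectations determine a valid order in every smooth additive noise model on $d$ variables with standard Gaussian noise, then there are at least $2^{d/2-r(2r+1)-3}$ features. For polynomial features of any degree, the bound improves to $2^{d/2-r-3}$. Below these sizes, two models with an oppositely directed edge have identical averages. Conversely, $d\cdot d!$ polynomial features suffice at $r=1$, and $d(d-1)$ suffice at $r=d$. A polynomially long list of polynomial moments therefore needs derivative order $\Theta(d)$. All results are worst-case population statements, with no sparsity or minimum edge strength assumed.

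## 1 Introduction

Suppose we want to orient an edge between $X_1$ and $X_2$, and $X_3$ is adjacent to both. If $X_1\leftarrow X_3\to X_2$, we should condition on $X_3$. If $X_1\to X_3\leftarrow X_2$, we should integrate it out. With $n$ such variables there are $2^n$ possible adjustments. A recursive method finds the right one as it proceeds. A summary computed before any ordering decision has to serve all of them.

This count does not show that the summary must be large. In linear Gaussian models with equal noise variances, one precision matrix supports every adjustment and yields the order (Ghoshal & Honorio, 2018). Nor does nonlinearity alone force a large summary. The undirected conditional independence graph of a smooth positive density is the off-diagonal support of the single matrix $\mathbb E[(\partial_i\partial_j\log p)^2]$ (Baptista et al., 2024).

Score-based ordering would benefit from a directed counterpart. SCORE, CaPS and DiffAN return to the data or the score model after each leaf removal (Rolland et al., 2022; Xu et al., 2024; Sanchez et al., 2023). Anonymous (2027) asks whether the expected joint score Jacobian can replace these later queries, and gives a three-variable counterexample. That paper concludes that a guarantee needs more information, and identifies a covariance that repairs one removal. It leaves open how much has to be added to repair all of them.

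We show that the amount is exponential. Theorem 3.1 covers every fixed list of smooth, polynomially growing features of the data, the joint score, and boundedly many score derivatives. These include moments of any degree, Gaussian kernel features, and smooth neural networks. The rule that reads the averages is unrestricted. With 100 variables and access to the score and its Jacobian, a guarantee over the smooth nonlinear model class requires at least $2^{37}$ averages, or $2^{45}$ if the features are polynomials. The expected Jacobian has 5050 distinct entries.

The proof makes the count of adjustments rigorous. Nonlinear mechanisms can cancel small changes in a summary, so each adjustment needs a *linear* combination of features that is immune to this cancellation. We then show that the combinations for different adjustments are linearly independent. The last step uses complex quadratic forms that represent a linear structural model in many different orders at once.

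## 2 Model, Information, and Ordering Task

**Model.** Call a function *tame* if it is $C^\infty$ and it and each of its derivatives are bounded by a polynomial. Let $d\ge2$. The class $\mathfrak M_d$ consists of the acyclic additive noise models (ANMs)

$$X_i=f_i(X_{\mathrm{pa}(i)})+\epsilon_i,\qquad (\epsilon_i)_{i=1}^d\overset{\rm iid}{\sim}\mathcal N(0,1),$$

with tame mechanisms. The graph has an edge $j\to i$ exactly when $\partial_jf_i\not\equiv0$. This is a subclass of the models in Anonymous (2027), so our lower bound also applies there.

The *energy* of a model is

$$U(x)=\tfrac12\sum_i\big(x_i-f_i(x)\big)^2.$$

We divide Lebesgue measure by $\sqrt{2\pi}$ in each coordinate, so the density is $e^{-U}$. The score is $-\nabla U$, and its Jacobian is $-\nabla^2U$.

**The retained information.** For $r\ge1$, the $r$-jet at $x$ is

$$J^rU(x)=\big(x,\ (\partial^\alpha U(x))_{1\le|\alpha|\le r}\big).$$

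A *feature of order $r$* is a $C^\infty$ function $\phi$ of this array for which some exponent $N$ satisfies

$$|\partial^\nu\phi(J)|\le C_\nu(1+|J|)^N\qquad\text{for every multi-index }\nu. \tag{1}$$

The exponent and constants may depend arbitrarily on $d$ and $\phi$. Polynomials, Fourier features, Gaussian kernels, and networks with tanh, softplus or GELU activations satisfy (1). The condition is preserved by sums, products, differentiation, affine substitution, and Gaussian averaging over some arguments.

A *summary of size $m$ and order $r$* is a vector

$$\Phi(M)=\big(\mathbb E_M[\phi_a(J^rU(X))]\big)_{a=1}^m,$$

where the features are fixed before the model is seen.

**Ordering task.** An order is *valid* if it places each parent before its children. A summary is *sufficient* if some function $T$ makes $T(\Phi(M))$ valid for every $M\in\mathfrak M_d$. We impose no continuity or computability on $T$. It may form variances, invert matrices, or search over graphs.

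## 3 A Short Summary Does Not Determine an Order

### 3.1 Equal Summaries, Opposite Edges

**Theorem 3.1 (Exponential size of sufficient summaries).** *Let $\Phi$ have size $m\ge1$ and order $r\ge1$. Put $\rho=r$ if all its features are polynomials, and $\rho=r(2r+1)$ otherwise. If*

$$m<2^{\,d/2-\rho-3},$$

*then there are $M_A,M_B\in\mathfrak M_d$ such that*

$$1\to2\text{ in }M_A,\qquad 2\to1\text{ in }M_B,\qquad \Phi(M_A)=\Phi(M_B).$$

*In particular, $\Phi$ is not sufficient.*

**A limit of averaging before ordering.** The equality is exact, so better estimation cannot help. A randomized rule succeeds with probability at most $1/2$ on one of the two models. Yet leaf removal with fresh marginal scores orders both correctly (Xu et al., 2024). The information is lost in the averaging.

**Proof idea.** Reserve $n\approx d/2-\rho$ pairs of variables. For each $L\subseteq[n]$, place the pairs in $L$ after $X_1,X_2$ and the other pairs before them. Let $W_L\subseteq\mathbb R^m$ span the changes in $\Phi$ produced in this order with no edge between $X_1$ and $X_2$.

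1. A root variable switches different mechanisms on in disjoint regions. This lets us cancel any small difference lying in $W_L$. A sufficient summary therefore has a vector $u_L\perp W_L$ that detects the direction of a weak edge.
2. A short block of variables placed after $X_1,X_2$ can imitate that edge to finite order at almost any point. It follows that $u_L\cdot\Phi$ ignores the mechanisms after the block, even when the edge is present.
3. A complex chain through the pairs in $L$ creates the edge only when all those pairs have been eliminated. Evaluating Taylor series on these chains gives a triangular system, so the $2^n$ vectors $u_L$ are independent.

The complex coefficients serve only to prove independence; $M_A$ and $M_B$ are real. Appendix A states the supporting lemmas, and Appendix B gives all proofs.

### 3.2 What a Few Later Queries Can Add

Consider a deterministic procedure that sees the model through $R$ rounds of exact averages. Each round uses at most $m\ge1$ features of order $r$. The first list is fixed. Given the lists used so far, the answers select the next list from at most $k\ge2$ possibilities. Choosing a leaf is an example with $k=d$.

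**Corollary 3.2 (Rounds under bounded branching).** *If such a procedure returns a valid order throughout $\mathfrak M_d$, then*

$$R\log_2k+\log_2m\ \ge\ d/2-r(2r+1)-3.$$

*Proof.* The features on all branches together form a sufficient summary of size at most $mk^R$. Apply Theorem 3.1. □

For fixed $r$ and polynomial $m,k$, this forces $R=\Omega(d/\log d)$. The next section shows that $d-1$ rounds suffice.

## 4 Summaries That Do Suffice

Two constructions show that Theorem 3.1 is a statement about size and derivative order. Both are population results, and neither is proposed as a practical estimator.

**Proposition 4.1 (Low order, large size).** *There is a sufficient summary for $\mathfrak M_d$ with at most $d\cdot d!$ polynomial features of order 1. It can also be read adaptively with $R=d-1$ and $m=k=d$.*

**Proof idea.** A polynomial in the joint score depends polynomially on a leaf's noise. A polynomial weight sets that noise to zero in expectation, which leaves a moment of the marginal score (Appendix B.6).

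**Proposition 4.2 (High order, small size).** *There is a sufficient summary for $\mathfrak M_d$ with $d(d-1)$ polynomial features of order $d$.*

**Proof idea.** With $d$ derivatives, each candidate order has a pointwise polynomial test. A product of these tests certifies that one variable is an ancestor of another (Appendix B.7).

**What the bounds determine.** For fixed $r$, the least sufficient size lies between $2^{d/2-O_r(1)}$ and $2^{O(d\log d)}$. For polynomial features, the least order that permits size at most $d^2$ lies between $d/2-O(\log d)$ and $d$. The same holds for any larger polynomial size bound.

## 5 Related Work

**Precision Elimination and Expected Curvature.** Ghoshal & Honorio (2018) order linear models by eliminating variables from a precision matrix. CaPS extends the diagonal leaf criterion to nonlinear mechanisms (Xu et al., 2024). Wu & Xie (2026) apply Schur elimination to the averaged joint Jacobian. The closest result to ours is the counterexample of Anonymous (2027), which excludes every rule based on that one matrix. Theorem 3.1 lets the features vary as well.

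**Access to Score Information.** SCORE selects leaves by the variances of Jacobian diagonals (Rolland et al., 2022). These variances are functions of polynomial averages of order 2. DiffAN obtains the score after a leaf removal by differentiating the current score (Sanchez et al., 2023). Proposition 4.2 uses the integrated form of that identity. Gao et al. (2020) order nonparametric equal-variance models by repeated regression. All three methods keep access to sample-level information, so our bound does not restrict them.

**Summaries and Lower Bounds.** Learning from fixed feature averages is the setting of compressive statistical learning (Gribonval et al., 2021) and of mean-embedding approaches to causal inference (Lopez-Paz et al., 2015). Franquesa Monés et al. (2026) prove that the number of conditional independence tests must be exponential in the largest undirected clique of the essential graph. Their argument finds an unqueried conditioning set. Here one real-valued average can carry information about many conditioning sets, so we need a dimension argument.

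**Tools.** The characterization of constant integral functionals by vanishing Euler–Lagrange expressions is classical (Olver, 1993). Our complex chain borrows the response-variable idea of Martin et al. (1973), in which a bilinear term makes one variable copy another.

## 6 Discussion and Limitations

**The hard models.** The pair in Theorem 3.1 depends on the summary. Its reversed edge may be weak, and its graphs may be dense. The theorem does not exclude short summaries under sparsity, parametric mechanisms, or quantitative separation conditions.

**The permitted information.** The proof uses (1), so it does not cover indicators, absolute values or ReLU features. It also does not cover marginal scores or averages over several observations at once. Corollary 3.2 does not cover later features that vary continuously with earlier answers.

**Remaining gaps.** We do not determine whether the optimal size at fixed order is exponential or factorial. The upper bounds use the known unit noise variance.

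## 7 Conclusion

No polynomially long list of smooth, polynomially growing joint score features of bounded order determines a causal order throughout the smooth nonlinear Gaussian additive noise class. The failure of the expected Jacobian therefore cannot be repaired by appending polynomially many such averages.

## References

Anonymous. What joint score information retains for causal ordering. Under review at ICLR, 2027.

R. Baptista, R. Morrison, O. Zahm, and Y. Marzouk. Learning non-Gaussian graphical models via Hessian scores and triangular transport. *JMLR*, 25, 2024.

M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

M. Gao, Y. Ding, and B. Aragam. A polynomial-time algorithm for learning nonparametric causal graphs. *NeurIPS*, 2020.

A. Ghoshal and J. Honorio. Learning linear structural equation models in polynomial time and sample complexity. *AISTATS*, 2018.

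R. Gribonval, G. Blanchard, N. Keriven, and Y. Traonmilin. Compressive statistical learning with random feature moments. *Mathematical Statistics and Learning*, 2021.

D. Lopez-Paz, K. Muandet, B. Schölkopf, and I. Tolstikhin. Towards a learning theory of cause-effect inference. *ICML*, 2015.

P. C. Martin, E. D. Siggia, and H. A. Rose. Statistical dynamics of classical systems. *Physical Review A*, 8, 1973.

P. J. Olver. *Applications of Lie Groups to Differential Equations*. Springer, second edition, 1993.

P. Rolland, V. Cevher, M. Kleindessner, C. Russell, D. Janzing, B. Schölkopf, and F. Locatello. Score matching enables causal discovery of nonlinear additive noise models. *ICML*, 2022.

P. Sanchez, X. Liu, A. Q. O'Neil, and S. A. Tsaftaris. Diffusion models for causal discovery via topological ordering. *ICLR*, 2023.

R. Wu and H. Xie. Optimization-free topological sort for causal discovery via the Schur complement of score Jacobians. arXiv:2604.25295, 2026.

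Z. Xu, Y. Li, C. Liu, and N. Gui. Ordering-based causal discovery for linear and nonlinear relations. *NeurIPS*, 2024.

## A Construction and Supporting Results

### A.1 Shared Setting

Assume the hypothesis of Theorem 3.1 and put $n=\lfloor(d-5-2\rho)/2\rfloor$. Then $n\ge d/2-\rho-3>0$ and $m<2^n$. Divide the coordinates into:

- a switch $t$;
- four core variables $c_1,c_2,c_3,c_4$, with $c_1=x_1$ and $c_2=x_2$;
- $n$ pairs $(b_a,b_a')$, $a\in[n]$;
- a mask $K$ containing the remaining variables, so $|K|\ge2\rho$.

For $L\subseteq[n]$, define the order

$$\pi_L:\quad t,\quad\text{pairs outside }L,\quad c_1,\ c_2,\quad K,\quad c_3,\ c_4,\quad\text{pairs in }L.$$

Pairs are listed by increasing index, and $K$ has a fixed internal order.

Intervals are nonempty, bounded and open. A function is *supported in $I$* if it vanishes whenever $t$ lies outside some compact subset of $I$. Let $\mathcal N_L(I)$ consist of the models that have $\pi_L$ as a valid order, have no edge $c_1\to c_2$, and have all mechanisms supported in $I$.

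Models are added and scaled through their mechanisms. Let $O$ be the model with all mechanisms zero, and set

$$\Delta(M)=\Phi(M)-\Phi(O),\qquad W_L(I)=\operatorname{span}\Delta(\mathcal N_L(I)).$$

Fix $I$ minimizing $\sum_L\dim W_L(I)$, and write $W_L=W_L(I)$. These spaces can only shrink when the interval shrinks. Hence

$$W_L(I')=W_L\qquad\text{for every subinterval }I'\subseteq I\text{ and every }L. \tag{2}$$

Fix a smooth function $\chi\not\equiv0$ of $t$, supported in the left half of $I$. Let $A_{L,s}$ be the model whose only nonzero mechanism is

$$f_{c_2}=(s\chi(t))^{|L|+1}\,c_1.$$

Let $B_{L,s}$ be obtained by exchanging $c_1$ and $c_2$, and define

$$\delta_L(s)=\Phi(A_{L,s})-\Phi(B_{L,s}).$$

If mechanisms with a common valid order depend linearly on finitely many parameters, then $\Phi$ is $C^\infty$ in those parameters. Indeed, $J^rU(X)$ is a tame function of the parameters and the Gaussian noises, so we may differentiate under the expectation.

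### A.2 Cancelling a Small Difference

**Lemma A.1 (Correction).** *If some $L$ satisfies $\delta_L(s)\in W_L$ for all sufficiently small $s$, then the conclusion of Theorem 3.1 holds.*

### A.3 Combinations That Cannot Be Cancelled

Fix $L$ and $u\in W_L^\perp$. Put $\phi=\sum_au_a\phi_a$ and

$$\Lambda(U)=\int\phi(J^rU)\,e^{-U}.$$

By definition, $\Lambda$ is constant on the energies of $\mathcal N_L(I)$.

Call a function $V$ of coordinates $S\ni t$ *admissible* if it is tame, $V-\frac12|x_S|^2$ is supported in $I$, and $e^{-V}$ has finite moments of all orders. It need not be an ANM energy, and $e^{-V}$ need not integrate to one.

**Lemma A.2 (Masking).** *Split $\pi_L$ into consecutive segments $(S,K',Y)$ with $K'\subseteq K$ and $|K'|=2r$. Let $V$ be admissible on $S$. For $y\in Y$, let $f_y$ be a tame function of its predecessors, supported in $I$. Then*

$$\Lambda\Big(V+\tfrac12|x_{K'}|^2+\tfrac12\sum_{y\in Y}(x_y-f_y)^2\Big)$$

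*does not depend on $(f_y)_{y\in Y}$.*

**Lemma A.3 (Analyticity).** *For $u\in W_L^\perp$, the function $u\cdot\delta_L(s)$ is real analytic near $s=0$.*

The features need not be analytic. Lemma A.3 shows that the invariance in Lemma A.2 forces analyticity of this particular combination.

### A.4 Separating the Adjustments

**Lemma A.4 (Triangularity).** *There are vectors of formal power series $D_L\in\mathbb C[[s]]^m$, $L\subseteq[n]$, such that:*

1. *if $u\in W_{L'}^\perp$ and $L\not\subseteq L'$, then $u\cdot D_L=0$;*
2. *if $u\in W_L^\perp$, then $u\cdot D_L$ is the Taylor series of $u\cdot\delta_L(s)$ at zero.*

## B Deferred Proofs

### B.1 Proof of Lemma A.1

Write $\Delta(M)$ as the integral of the difference between the density-weighted features of $M$ and of $O$. This integrand depends only on the mechanisms near the point, and it vanishes wherever they vanish locally. Hence $\Delta$ is additive over models supported in disjoint intervals, provided their sum is acyclic.

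Let $k=\dim W_L$. If $k=0$, take $A_{L,s}$ and $B_{L,s}$ with small $s\ne0$. Otherwise choose disjoint intervals $I_1,\dots,I_k$ in the right half of $I$. For each $j$, the vectors

$$\frac{d}{d\lambda}\Delta(\lambda M),\qquad M\in\mathcal N_L(I_j),\quad\lambda\in\mathbb R,$$

lie in $W_L$. They span it by (2), because their integral over $[0,1]$ is $\Delta(M)$. We can therefore choose $M_j\in\mathcal N_L(I_j)$ and $\lambda_j^0$ successively so that the corresponding derivatives form a basis of $W_L$.

By the inverse function theorem, the map

$$\Gamma(\lambda)=\sum_j\Delta(\lambda_jM_j)$$

covers a neighborhood of $\Gamma(\lambda^0)$ in $W_L$. Since $\delta_L(s)\to0$, for small $s\neq0$ we can solve $\Gamma(\lambda)=\Gamma(\lambda^0)+\delta_L(s)$. Set

$$M_A=A_{L,s}+\sum_j\lambda_j^0M_j,\qquad M_B=B_{L,s}+\sum_j\lambda_jM_j.$$

The order $\pi_L$ is valid for $M_A$. Exchanging its adjacent entries $c_1,c_2$ gives a valid order for $M_B$. The two models contain the required opposite edges, and additivity gives $\Delta(M_A)=\Delta(M_B)$. □

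### B.2 Proof of Lemma A.2

**Step 1: the mask imitates any jet.** Write $k_1,\dots,k_{2r}$ for the coordinates in $K'$, and put $h=V-\frac12|x_S|^2$. Fix a point with $t^0\in I$ and all $k_j^0\ne0$. We construct polynomials $g_j(x_S,k_1,\dots,k_{j-1})$ such that, for $e=0,\dots,2r$,

$$R_e=\tfrac12\sum_{j\le e}\big[(k_j-g_j)^2-k_j^2\big]-h$$

has vanishing derivatives of orders $1,\dots,e$ at this point.

There is nothing to prove for $e=0$. Given $R_e$, let $P$ be its homogeneous Taylor term of degree $e+1$ at the point, and put $g_{e+1}=P/k_{e+1}^0$. Then

$$R_{e+1}=R_e-k_{e+1}g_{e+1}+\tfrac12g_{e+1}^2.$$

This equals $R_e-P$ up to terms of degree at least $e+2$, which completes the induction.

Multiply each $g_j$ by a cutoff in $t$ that is supported in $I$ and equals one near $t^0$. At the chosen point, $V+\frac12|x_{K'}|^2$ now has the same $2r$-jet as

$$\tfrac12|x_S|^2+\tfrac12\sum_j(k_j-g_j)^2. \tag{3}$$

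This is the energy of an initial segment of a model in $\mathcal N_L(I)$.

**Step 2: the first variation vanishes.** We set the mechanisms in $Y$ to zero from last to first. Suppose those after $y$ are already zero. Let $w$ denote the coordinates before $y$, let $V'(w)$ be their energy, and write $f=f_y$. Integrating out the noise of $y$ and all later coordinates gives

$$\Lambda=\int\psi\big(J^rV',(\partial^\alpha f)_{|\alpha|\le r}\big)\,e^{-V'}\,dw,$$

where $\psi$ is a tame function that does not depend on $V'$ or $f$. By integration by parts, the derivative with respect to $f$ in a direction $g\in C_c^\infty$ is

$$\int g\;\mathcal E\big(J^{2r}V',(\partial^\alpha f)_{|\alpha|\le2r}\big)\,e^{-V'}\,dw.$$

Here $\mathcal E$ is a smooth function that again does not depend on $V'$ or $f$.

Fix $w^0$ with $t^0\in I$ and all $k_j^0\neq0$. Replace the part $V+\frac12|x_{K'}|^2$ of $V'$ by (3). The resulting model lies in $\mathcal N_L(I)$, as do its perturbations by any $g\in C_c^\infty$ supported in $I$. Since $\Lambda$ is constant there, $\mathcal E$ vanishes for that model throughout $\{t\in I\}$.

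The replacement preserves $J^{2r}V'(w^0)$, so $\mathcal E$ also vanishes at $w^0$ for the original $V'$. Such points are dense in $\{t\in I\}$, and continuity gives vanishing on all of this set.

The first variation is thus zero in every compactly supported direction within $\{t\in I\}$. Cutting off at radii tending to infinity and using dominated convergence extends this to tame directions supported in $I$. Applying this at $\lambda f$ in the direction $f$, for $0\le\lambda\le1$, shows that $f$ can be replaced by zero. □

### B.3 Proof of Lemma A.3

For polynomial features, $\delta_L$ is a polynomial in $s$. Consider general features, so that $|K|\ge2r(2r+1)$.

**Step 1: a pointwise identity.** For $e=1,\dots,2r$, let $y_e$ be the variable in position $e(2r+1)$ of $K$. Put $w_e=(t,c_1,c_2,y_1,\dots,y_e)$, with $w_0=(t,c_1,c_2)$. For admissible $V(w_e)$, define

$$\Lambda_e(V)=\Lambda\big(V+\tfrac12|x'|^2\big),$$

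where $x'$ contains all other coordinates. The jet of the sum is affine in $(J^rV,x')$. Hence $\Lambda_e(V)=\int\phi_e(J^rV)e^{-V}$ for a feature $\phi_e$.

Integration by parts writes the first variation of $\Lambda_e$ in a direction $g$ as $\int g\,\mathcal E_e(J^{2r}V)e^{-V}$. The function $\mathcal E_e$ is a finite sum of polynomials times derivatives of $\phi_e$, so it satisfies (1).

Apply Lemma A.2 with $K'$ equal to the $2r$ variables immediately before $y_e$. It gives

$$\Lambda_e\big(V+\tfrac12(y_e-f)^2\big)=\Lambda_{e-1}(V)$$

whenever $f$ and $V-\frac12|w_{e-1}|^2$ are smooth functions of $w_{e-1}$ with compact support in $\{t\in I\}$. Vary $V$ within this class. Gaussian decay justifies integration by parts in $y_e$, and at every $w$ with $t\in I$ we obtain

$$\mathcal E_{e-1}(J^{2r}V(w))=\int\mathcal E_e\Big(J^{2r}\big[V+\tfrac12(y-f)^2\big](w,y)\Big)\,e^{-(y-f(w))^2/2}\,dy. \tag{4}$$

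The derivatives of $V$ and $f$ at $w$ can be prescribed freely.

**Step 2: one derivative order at a time.** We show by downward induction that, on $\{t\in I\}$, $\mathcal E_e$ is a polynomial of bounded degree in the derivative coordinates of order greater than $e$. Its coefficients are then constant multiples of derivatives of $\mathcal E_e$ with those coordinates set to zero, so they satisfy (1).

The claim is vacuous for $e=2r$. Assume it for some $e\ge1$. Taking $f=0$ in (4) shows that $\mathcal E_{e-1}$ is polynomial, of bounded degree, in the coordinates of order greater than $e$. It remains to treat the array $Z$ of derivatives of order exactly $e$.

Fix the point $w$ and all other jet coordinates of $V$. Near $w$, let $f$ be the homogeneous polynomial of degree $e$ centered at $w$ whose derivative array is $\lambda G$, with $G$ arbitrary. Consider the jet of

$$V+\tfrac12y^2-yf+\tfrac12f^2$$

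at $(w,y)$. In orders at most $e$, the only effect of $f$ is to replace $Z$ by $Z-\lambda yG$. The coordinates of higher order are polynomials in $\lambda$ and do not involve $y$ or $Z$. The induction hypothesis and (4) therefore give

$$\mathcal E_{e-1}(Z)=\sum_{j=0}^{D}\lambda^j\int a_j(Z-\lambda yG,y)\,e^{-y^2/2}\,dy.$$

The $a_j$ satisfy (1) with some exponent $N$. Both $D$ and $N$ depend only on $\mathcal E_e$.

Put $\tilde a_j(Z,y)=a_j(Z,y)e^{-y^2/2}$, and let $\partial_G$ denote differentiation in $Z$ along $G$. The total $y$-derivative of $\tilde a_j(Z-\lambda yG,y)$ is $(\partial_y-\lambda\partial_G)\tilde a_j$, and it integrates to zero. The same holds for each partial derivative of $\tilde a_j$. Using this $k$ times gives

$$\partial_G^k\mathcal E_{e-1}(Z)=\sum_{j=0}^D\lambda^{j-k}\int(\partial_y^k\tilde a_j)(Z-\lambda yG,y)\,dy=O(\lambda^{D+N-k})$$

as $\lambda\to\infty$. The left side does not depend on $\lambda$, so it vanishes for $k=D+N+1$. As $G$ is arbitrary, $\mathcal E_{e-1}$ has degree at most $D+N$ in $Z$. Bounded degree in each of the two groups of coordinates gives joint polynomiality and completes the induction.

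**Step 3: analyticity.** Let $V_s$ be the energy of $(t,c_1,c_2)$ under $A_{L,s}$. For small real $s$, Gaussian decay again justifies integration by parts, and

$$\frac d{ds}\,u\cdot\Phi(A_{L,s})=\int(\partial_sV_s)\,\mathcal E_0(J^{2r}V_s)\,e^{-V_s}.$$

The integrand is supported in $I$, where $\mathcal E_0$ is polynomial in all derivative coordinates. It is therefore entire in $s$. For small complex $s$, it is bounded by a fixed polynomial times $e^{-|w_0|^2/4}$. The integral is thus holomorphic near zero. The same argument applies to $B_{L,s}$. □

### B.4 Proof of Lemma A.4

In this proof, $x$ omits the coordinate $t$, and $\mathrm i=\sqrt{-1}$.

**Step 1: formal evaluation.** Consider finite sums

$$q(x;\beta)=\tfrac12|x|^2+\sum_{e\ge1}\beta^eq_e(x),$$

where the $q_e$ are quadratic forms. For real forms near zero, put $U=\frac12t^2+q(x;\chi(t))$ and

$$\Psi\big((q_e)_e\big)=\Big(\int\phi_a(J^rU)e^{-U}\Big)_{a=1}^m.$$

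This map is smooth near zero. Let $\widehat\Psi$ be its Taylor series there. For complex forms $q_e$, define

$$[q]=\widehat\Psi\big((s^eq_e)_e\big)\in\mathbb C[[s]]^m.$$

The substitution is well defined because its entries have no constant term. The result depends on $q$ alone.

A *representation* of $q$ is an identity

$$q=\tfrac12\sum_i\Big(x_i-\sum_j\sum_{e\ge1}\gamma_{ije}\beta^ex_j\Big)^2$$

with finitely many complex coefficients and an acyclic pattern of dependence. The $q_e$ are polynomials in $\gamma$, and replacing $\gamma_{ije}$ by $s^e\gamma_{ije}$ replaces $q_e$ by $s^eq_e$.

For real $\gamma$ near zero, $\Psi$ is the summary of the ANM with mechanisms $\sum_{j,e}\gamma_{ije}\chi(t)^ex_j$. An identity between smooth functions of real $\gamma$ is also an identity of their Taylor series. It therefore survives substitution of the complex arguments $s^e\gamma_{ije}$. This gives two rules.

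- **(a)** Suppose $q$ has a representation in the order $\pi_{L'}$ with no edge $c_1\to c_2$. Then $u\cdot[q]=u\cdot\Phi(O)$ for $u\in W_{L'}^\perp$, because real coefficients with this pattern give models in $\mathcal N_{L'}(I)$.
- **(b)** Suppose $q$ has a representation in which each variable after $K$ depends only on its $\pi_L$-predecessors, and the only other nonzero mechanism is $\beta^{|L|+1}c_1$, for $c_2$. Then, for $u\in W_L^\perp$, $u\cdot[q]$ is the Taylor series of $u\cdot\Phi(A_{L,s})$. Indeed, Lemma A.2 lets us delete the mechanisms after $K$ for all real coefficients with this pattern. With the edge reversed, the same holds for $B_{L,s}$.

**Step 2: the chain.** Write $L=\{a_1<\dots<a_k\}$, and put

$$\theta=\beta^{k+1},\qquad v=c_2+\mathrm ic_3,\qquad v'=c_1+\mathrm ic_4,\qquad z_a^\pm=(b_a\pm\mathrm ib_a')/\sqrt2.$$

With the end conventions $z^+_{a_0}=v$ and $z^-_{a_{k+1}}=v'+\theta v/2$, define

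$$q_L=\tfrac12|x|^2-\beta\sum_{h=0}^kz^+_{a_h}z^-_{a_{h+1}}.$$

Let $q_L^*$ be obtained by exchanging $c_1$ and $c_2$. Set $D_L=[q_L]-[q_L^*]$.

We use three identities, valid for any linear forms $\ell,\ell'$ and checked by expansion:

$$z_a^+z_a^--\ell z_a^--z_a^+\ell'=\tfrac12\Big(b_a-\frac{\ell+\ell'}{\sqrt2}\Big)^2+\tfrac12\Big(b_a'-\frac{\ell-\ell'}{\mathrm i\sqrt2}\Big)^2-\ell\ell', \tag{5}$$

$$\tfrac12|c|^2-\ell v-\ell'v'=\tfrac12\big[(c_1-\ell')^2+(c_2-\ell)^2+(c_3-\mathrm i\ell)^2+(c_4-\mathrm i\ell')^2\big], \tag{6}$$

$$\tfrac12|c|^2-\theta v\big(v'+\tfrac\theta2v\big)=\tfrac12\big[c_1^2+(c_2-\theta c_1)^2+(c_3-\mathrm i\theta c_1)^2+(c_4-\mathrm i\theta v)^2\big]. \tag{7}$$

We build a representation of $q_L$ in the order $\pi_{L'}$, working backwards. Variables in $K$ and pairs outside $L$ occur only through their own squares, and receive zero mechanisms.

Since $z_a^+z_a^-=\frac12(b_a^2+b_a'^2)$, the terms containing a pair on the chain have the form on the left of (5). Here $\ell,\ell'$ involve only variables not yet eliminated, and their coefficients are divisible by $\beta$. Identity (5) supplies the two mechanisms of this pair. Its remainder joins the pair's neighbors by one link, whose weight is the product of the two old weights. Eliminate all pairs in $L'$ in this way.

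**Step 3: the case $L\not\subseteq L'$.** At least one pair of the chain remains, so its two end links have not merged. The terms containing core variables are $\frac12|c|^2-\ell v-\ell'v'$. The forms $\ell,\ell'$ involve only pairs outside $L'$ and have coefficients divisible by $\beta$.

Identity (6) eliminates the core with no remainder and no edge between core variables. What is left is an open chain of pairs. Identity (5) eliminates these in any order, with $\ell=0$ or $\ell'=0$ at an end.

Rule (a) thus applies to $q_L$. Exchanging $c_1,c_2$ preserves its hypothesis, so it also applies to $q_L^*$. Hence $u\cdot D_L=0$ for $u\in W_{L'}^\perp$.

**Step 4: the case $L'=L$.** All pairs on the chain are eliminated, and its $k+1$ links merge into one link of weight $\theta$. The core terms are the left side of (7). On the right, $c_2$ has mechanism $\theta c_1$. The variables $c_3,c_4$ come after $K$ and depend only on their predecessors.

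Rule (b) applies to $q_L$ with $A_{L,s}$, and to $q_L^*$ with $B_{L,s}$. Subtracting proves the second assertion. □

### B.5 Proof of Theorem 3.1

Suppose the conclusion fails. By Lemma A.1, for every $L$ the projection of $\delta_L(s)$ onto $W_L^\perp$ fails to vanish on any neighborhood of zero. Taking a finite basis of $W_L^\perp$, we find $u_L\in W_L^\perp$ such that $u_L\cdot\delta_L$ has the same property. By Lemma A.3, its Taylor series is nonzero. Lemma A.4 gives

$$u_L\cdot D_L\ne0,\qquad u_{L'}\cdot D_L=0\quad\text{unless }L\subseteq L'.$$

Suppose $\sum_{L'}\lambda_{L'}u_{L'}=0$ is a nontrivial relation. Choose $L$ maximal under inclusion with $\lambda_L\neq0$. Pairing the relation with $D_L$ leaves $\lambda_L\,u_L\cdot D_L=0$, a contradiction.

The $2^n$ vectors $u_L\in\mathbb R^m$ are therefore linearly independent. This contradicts $m<2^n$. □

### B.6 Proof of Proposition 4.1

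For an ancestor-closed set $S$, let $\xi^S$ be the gradient of its marginal energy, evaluated at $X_S$. Then

$$\xi_i^S=\epsilon_i-\sum_{j\in S}\epsilon_j\,\partial_if_j,\qquad \mathbb E(\xi_i^S)^2=1+\sum_{j\in S}\mathbb E(\partial_if_j)^2.$$

The cross terms vanish because each noise is independent of all earlier variables. The second moment equals one exactly when $i$ is a leaf of $S$. This is the equal-variance criterion of Xu et al. (2024).

Let $l$ be such a leaf and $S'=S\setminus\{l\}$. Then $\xi^S_l=\epsilon_l$ and $\xi^S_{S'}=\xi^{S'}-\epsilon_l\nabla f_l$. By Riesz representation in finite dimensions, there is a polynomial $\kappa_k$ with $\mathbb E[\kappa_k(\epsilon_l)g(\epsilon_l)]=g(0)$ for all polynomials $g$ of degree at most $k$. For $\deg P\le k$, conditioning on $X_{S'}$ gives

$$\mathbb E\big[P(\xi^S_{S'})\,\kappa_k(\xi_l^S)\big]=\mathbb E\,P(\xi^{S'}).$$

Iterate this identity. For each proposed removal sequence and each remaining node $i$, we obtain a polynomial in the joint score. Its expectation is $\mathbb E(\xi_i^S)^2$ for the remaining set $S$ whenever the removals are successive true leaves.

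A permutation and a position specify such a sequence and node, so at most $d\cdot d!$ polynomials are needed. By induction, the leaf criterion consults only correct sequences. It uses $d-1$ rounds, each with at most $d$ averages and $d$ outcomes. □

### B.7 Proof of Proposition 4.2

For a candidate order $\omega=(\omega_1,\dots,\omega_d)$, define

$$U_d^\omega=U,\qquad U_{k-1}^\omega=U_k^\omega-\tfrac12(\partial_{\omega_k}U_k^\omega)^2,\qquad P_\omega=\sum_{k=2}^d(\partial_{\omega_k}^2U_k^\omega-1)^2.$$

Each $P_\omega$ is a nonnegative polynomial in $J^dU$. If $\omega$ is valid, then $U_k^\omega$ is the energy of its first $k$ variables, so $P_\omega\equiv0$. For $i\ne j$, put

$$\phi_{ij}=\prod_{\omega:\ j\text{ precedes }i}P_\omega.$$

If $i$ is not an ancestor of $j$, some valid order places $j$ before $i$, so $\mathbb E\phi_{ij}=0$.

We show that $i\to j$ implies $\mathbb E\phi_{ij}>0$. Otherwise $\phi_{ij}$ vanishes everywhere. Finitely many closed sets $\{P_\omega=0\}$ then cover the nonempty open set $\{\partial_if_j\ne0\}$. One of them contains an open box $\Omega$ within that set.

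Put $l=\omega_d$ and $\epsilon_a(x)=x_a-f_a(x)$. On $\Omega$ we have $\partial_l^2U=1$, so $U$ is quadratic in $x_l$. Work backwards along a valid order using

$$\epsilon_a=\partial_aU-\sum_{a'\text{ after }a}\epsilon_{a'}\,\partial_a\epsilon_{a'}.$$

This shows that every $\epsilon_a$ is a polynomial in $x_l$ on $\Omega$, with smooth coefficients. Leading terms of real squares cannot cancel, so $\sum_a\epsilon_a^2=2U$ forces each $\epsilon_a$ to be affine in $x_l$. Consequently,

$$1=\partial_l^2U=1+\sum_{a\ne l}(\partial_lf_a)^2\qquad\text{on }\Omega.$$

No mechanism depends on $x_l$ there, and $U_{d-1}^\omega=\frac12\sum_{a\ne l}\epsilon_a^2$ on $\Omega$. Repeat the argument on the projected box. It follows that, on $\Omega$, no mechanism depends on a variable later in $\omega$. This contradicts $\partial_if_j\ne0$.

The graph $\{(i,j):\mathbb E\phi_{ij}>0\}$ thus contains every true edge and only ancestor pairs. Any topological order of it is valid. □
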